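\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gnd}{\mathrm{gnd}}
\newcommand{\wls}{\mathrm{wls}}
\newcommand{\si}{\mathrm{si}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rmse}{RMSE}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conj}{conj}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A Short Proof of the Spectral Guarantees for Power System Angle Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guzel, McRae, and Zhang bound the error of spectral initialization for power system angle estimation by the measurement noise divided by an observability margin. We give a shorter proof, based on one inequality: any angle vector with a small residual is close to the spectral estimate. The inequality follows from an orthogonal projection and the distance from a point to a ray. It needs no eigenvector perturbation theorem and no rounding lemma, and it improves the error bound by a factor of $3.5$. The companion guarantees for weighted least squares and for certification are also proved in full. One correction to the statements is necessary. The original paper identifies the margin of the real measurement Jacobian with a singular value of a complex matrix, and its error analysis uses the latter. We use the latter as well, and show on a four-bus network that the theorems are false for the former.
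\end{abstract}

\section{Introduction}

Power system state estimation infers bus voltages from noisy readings of power and voltage magnitude. Once the magnitudes are fixed, the weighted least-squares (WLS) problem for the angles amounts to minimizing $\|Cx\|^2$ over vectors $x$ with unit-modulus entries, where $C$ is built from the measurements~\cite{gz}. This is an instance of phase synchronization~\cite{singer}. \emph{Spectral initialization} estimates the angles by the arguments $\theta_\si$ of a bottom eigenvector of $C^*C$.

Guzel, McRae, and Zhang~\cite{gmz} analyze this method in terms of the normalized noise level
\[
\eta=\frac{K_s\|\epsilon_s\|_{\infty,\obs}+K_u\|\epsilon_u\|_\infty}{\rho}.
\]
Here $\epsilon_s$ and $\epsilon_u$ are the power and magnitude errors, $K_s$ and $K_u$ are explicit constants, and $\rho$ is an observability margin. Their main theorem~\cite[Thm.~5]{gmz} bounds the root-mean-square error (RMSE) of $\theta_\si$ by $\eta$. Two companion results bound the error of the WLS estimate and show that it can be certified exactly~\cite[Thms.~6 and~9]{gmz}.

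Their error analysis has four stages. The eigenvector is split along the true phase vector and its complement, and a quadratic inequality for the second part is solved under a small-noise hypothesis. The result is converted to a distance between phase-aligned vectors of equal norm. A rounding lemma then accounts for normalizing each entry. Finally, chords are converted to angles.

We project in the other direction, splitting the true phase vector along the eigenvector and its complement. The residual then has no cross term. Moreover, the length of the projection is irrelevant, since rescaling an eigenvector does not change its angles. In Section~\ref{sec:init}, this gives in a few lines
\begin{equation}
\sigma_{n-1}(C)\,\rmse(\theta_\si,\theta)\le\frac{\pi}{\sqrt n}\,\|Ce^{\jj\theta}\|
\label{eq:key}
\end{equation}
for every $\theta\in\R^n$. Substituting the true angles gives the main theorem, with $\frac27\eta$ in place of $\eta$ and no threshold on $\eta$. Substituting the WLS angles gives the first companion result. Section~\ref{sec:cert} proves the second.

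The meaning of $\rho$ needs care. In~\cite{gmz} it is introduced as the margin $\rho_\R$ of the real measurement Jacobian. Lemma~4 of that paper equates it with the second smallest singular value $\rho_\C$ of the noiseless version of $C$, and all subsequent estimates use $\rho_\C$. The two numbers agree when only branch flows are measured, but their ratio is unbounded in general. We prove the three theorems with $\rho=\rho_\C$ and no other added hypothesis. We do not prove them with $\rho=\rho_\R$ in general, because Section~\ref{sec:example} shows that all three are then false.

Among earlier analyses, the closest is that of Filbir, Krahmer, and Melnyk~\cite[Thm.~3.1]{fkm} for pairwise measurements on a graph, which is also elementary and free of a noise threshold. It uses the gap of the noiseless matrix, so it must transfer the residual of the eigenvector to that matrix, and then align and round. Doherty, Rosen, and Leonard~\cite{drl} combine the Davis--Kahan theorem with a rounding lemma; see also~\cite{boumal}. The two ingredients of our proof are not new. The first is a weak form of Eckart's bound on the distance from a trial vector to a ground state~\cite{eckart}. The second is a planar estimate of the kind used to pass from additive to angular noise in phase retrieval~\cite{abfm}. The simplification comes from combining them, with the ground truth as the trial vector. For certification we use the standard dual argument~\cite{bbs,boumal} as in~\cite{gmz}, and claim no new idea.

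\subsection*{Notation}

We write $\jj=\sqrt{-1}$, $\odot$ for the entrywise product, $\one$ for the all-ones vector, and $e_i$ for a coordinate vector. Moduli, exponentials, and the conjugation $\conj$ act entrywise. The matrix $\Diag(y)$ is diagonal with diagonal $y$, and $\C_1^n=\{e^{\jj\theta}:\theta\in\R^n\}$. Singular values are listed in decreasing order. Beyond the spectral theorem and the min--max principle, we use only Weyl's inequality $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_\op$ for matrices of equal size~\cite[Sec.~7.3]{hj}.

\section{Background}

\subsection{Complex power equations}

We adopt the model of~\cite{gmz}. A network with $n\ge2$ buses and $l$ branches has $m=n+2l$ complex powers: an injection at each bus, and a flow at each end of each branch. For bus voltages $v\in\C^n$, they are
\[
s(v)=\conj(Av)\odot(Bv).
\]
The admittance matrix $A\in\C^{m\times n}$ maps voltages to the corresponding currents. Row $k$ of $B\in\{0,1\}^{m\times n}$ is $e_{b(k)}^T$, where $b(k)$ is the bus at which power $k$ is measured. For a branch flow, the rows of $A$ and $B$ are supported on the two ends of the branch.

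\subsection{Weighted least-squares formulation}

The true state is $v_\gnd=u_\gnd\odot x_\gnd$, with magnitudes $u_\gnd\in\R_+^n$ and phases $x_\gnd=e^{\jj\theta_\gnd}$. The data are
\[
\tilde s=s(v_\gnd)+\epsilon_s\in\C^m,\qquad \tilde u=u_\gnd+\epsilon_u\in\R^n.
\]
The following assumption from~\cite{gmz} is in force throughout.

\begin{asm}\label{asm}
The real and imaginary parts of $\tilde s_k$ share a weight $d_k\ge0$, and the weight on $\tilde u$ tends to infinity.
\end{asm}

The magnitudes are thus held at $\tilde u$, and a WLS estimate is any
\begin{equation}
\theta_\wls\in\arg\min_{\theta\in\R^n}\|s(\tilde u\odot e^{\jj\theta})-\tilde s\|_d^2,
\label{eq:wls}
\end{equation}
where $\|y\|_d^2=\sum_kd_k|y_k|^2$. Unobserved powers have weight zero, and $\|\epsilon_s\|_{\infty,\obs}=\max_{k:\,d_k>0}|(\epsilon_s)_k|$.

\subsection{Ambiguity of absolute phase}

A common shift of the angles leaves all powers unchanged, so errors are measured by
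\[
\rmse(\theta,\theta')=\frac1{\sqrt n}\min_{\theta_0\in\R,\ k\in\mathbb Z^n}\|\theta-\theta'-\theta_0\one-2\pi k\|.
\]
As a distance modulo an additive subgroup, this is symmetric and obeys the triangle inequality. It also satisfies
\begin{equation}
\rmse(\theta,\theta')\le\pi/\sqrt3.
\label{eq:trivial}
\end{equation}
Indeed, a uniformly random shift makes each wrapped error uniform on $[-\pi,\pi]$, with mean square $\pi^2/3$.

\subsection{Power system observability}

Let $J_\theta,J_u\in\C^{m\times n}$ be the derivatives of $s(u\odot e^{\jj\theta})$ at the true state. With weight $\beta$ on the magnitudes, the classical margin~\cite[Eq.~(10)]{gmz} is the second smallest singular value of the real weighted Jacobian. Its square is the minimum of $\|J_\theta a+J_uc\|_d^2+\beta\|c\|^2$ over real unit vectors $(a,c)$ with $a\perp\one$. The choice $c=0$ is feasible, and it is forced in the limit $\beta\to\infty$. Under Assumption~\ref{asm} the classical margin is therefore
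\begin{equation}
\rho_\R=\min\{\|J_\theta a\|_d:\ a\in\R^n,\ a\perp\one,\ \|a\|=1\}.
\label{eq:rhoR}
\end{equation}

\section{Angle Estimation as Phase Synchronization}

We recall the reduction of~\cite{gz,gmz}. Put $D=\Diag(d)$ and
\[
C=D^{1/2}\bigl[\Diag(B\tilde u)A\Diag(\tilde u)-\Diag(\conj(\tilde s))B\bigr].
\]
For $x\in\C_1^n$, the relation $|x_{b(k)}|=1$ gives
\[
(Cx)_k=\sqrt{d_k}\,x_{b(k)}\conj\bigl(s_k(\tilde u\odot x)-\tilde s_k\bigr),
\]
and hence
\begin{equation}
\|Cx\|=\|s(\tilde u\odot x)-\tilde s\|_d.
\label{eq:residual}
\end{equation}
Thus \eqref{eq:wls} says that $x_\wls=e^{\jj\theta_\wls}$ minimizes $\|Cx\|$ on $\C_1^n$.

Let $C_0$ be the matrix $C$ for $\epsilon_s=0$ and $\epsilon_u=0$. By \eqref{eq:residual}, $C_0x_\gnd=0$. The margin that governs the spectral methods is
\[
\rho_\C\coloneqq\sigma_{n-1}(C_0).
\]

\section{Spectral Initialization}\label{sec:init}

Let $x_{\min}$ be any eigenvector for the smallest eigenvalue of $C^*C$. The spectral estimate $\theta_\si$ is defined by
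\[
x_{\min}=|x_{\min}|\odot e^{\jj\theta_\si},
\]
with arbitrary angles at zero entries. Write $\mu=\sigma_{n-1}(C)$. By the spectral theorem,
\begin{equation}
Cr\perp Cx_{\min}\ \text{ and }\ \|Cr\|\ge\mu\|r\|\quad\text{for }r\perp x_{\min}.
\label{eq:gap}
\end{equation}
The next lemma is \eqref{eq:key}. It involves neither the ground truth nor the noise model.

\begin{lem}\label{lem:key}
For every $\theta\in\R^n$,
\[
\mu\,\rmse(\theta_\si,\theta)\le\pi\|Ce^{\jj\theta}\|/\sqrt n.
\]
\end{lem}
\begin{IEEEproof}
Write $e^{\jj\theta}=\alpha x_{\min}+r$ with $r\perp x_{\min}$ and $\alpha=|\alpha|e^{\jj\theta_0}$. By \eqref{eq:gap},
\[
\mu\|r\|\le\|Cr\|\le\|Ce^{\jj\theta}\|.
\]
Let $\phi\in[-\pi,\pi]^n$ equal $\theta_\si+\theta_0\one-\theta$ modulo $2\pi$. With $c_i=|\alpha(x_{\min})_i|\ge0$, we have
\[
|r_i|=|1-c_ie^{\jj\phi_i}|\ge|\phi_i|/\pi,
\]
because the distance from $1$ to the ray of angle $\phi_i$ is $|\sin\phi_i|\ge2|\phi_i|/\pi$ if $|\phi_i|\le\pi/2$, and is $1$ otherwise. Hence $\sqrt n\,\rmse(\theta_\si,\theta)\le\|\phi\|\le\pi\|r\|$.
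\end{IEEEproof}

Without noise, $\mu=\rho_\C$ and the true angles have zero residual, so $\rho_\C>0$ gives exact recovery. With noise, we only have to track how these two numbers change.

\begin{thm}[Spectral initialization]\label{thm:si}
Suppose that $\rho_\C>0$ and $\|\epsilon_u\|_\infty\le\|u_\gnd\|_\infty$. Set
\begin{gather*}
\eta=\frac{K_s\|\epsilon_s\|_{\infty,\obs}+K_u\|\epsilon_u\|_\infty}{\rho_\C},\quad K_0=4\sqrt2\,\pi\|d\|_\infty^{1/2},\\
K_s=K_0\|B\|_\op,\qquad K_u=3K_0\|A\|_\op\|u_\gnd\|_\infty.
\end{gather*}
Then $\rmse(\theta_\si,\theta_\gnd)\le\frac27\eta$.
\end{thm}
\begin{IEEEproof}
Put $t=\eta/(4\sqrt2\,\pi)$. As in~\cite{gmz}, expand
\begin{align*}
C-C_0=D^{1/2}\bigl[&\Diag(B\epsilon_u)A\Diag(\tilde u)\\
&+\Diag(Bu_\gnd)A\Diag(\epsilon_u)\\
&-\Diag(\conj(\epsilon_s))B\bigr].
\end{align*}
We have $\|By\|_\infty\le\|y\|_\infty$ and $\|\tilde u\|_\infty\le2\|u_\gnd\|_\infty$, and $D^{1/2}$ annihilates the unobserved rows. Taking norms term by term gives $\|C-C_0\|_\op\le t\rho_\C$. By $C_0x_\gnd=0$ and Weyl's inequality,
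\begin{equation}
\|Cx_\gnd\|\le t\rho_\C\sqrt n,\qquad\mu\ge(1-t)\rho_\C.
\label{eq:two}
\end{equation}
Lemma~\ref{lem:key} now shows that $R=\rmse(\theta_\si,\theta_\gnd)$ satisfies $(1-t)R\le\pi t$. By \eqref{eq:trivial},
\[
R\le t(\pi+R)\le\frac{1+1/\sqrt3}{4\sqrt2}\,\eta\le\frac27\eta,
\]
as required.
\end{IEEEproof}

This completes the proof of the main theorem. The constants $K_0,K_s,K_u$ are those of~\cite[Thm.~5]{gmz}, which also assumes $\eta\le4\sqrt2\,\pi/3$ and concludes that the error is at most $\eta$. The finer estimate in~\cite[Lem.~3]{gmz} is retained as well. If $\|C-C_0\|_\op\le\rho_\C/3$, then $\mu\ge2\rho_\C/3$. Since chords are shorter than arcs, Lemma~\ref{lem:key} gives
\[
\min_{\theta_0}\|e^{\jj\theta_\si}-e^{\jj\theta_0}x_\gnd\|\le\frac{3\pi}2\,\frac{\|(C-C_0)x_\gnd\|}{\rho_\C},
\]
with $3\pi/2$ in place of $8\sqrt2$.

The WLS estimate needs no separate analysis, since its residual is no larger than that of the ground truth.

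\begin{thm}[Weighted least squares]\label{thm:wls}
Under the hypotheses of Theorem~\ref{thm:si}, every WLS estimate satisfies
\[
\rmse(\theta_\si,\theta_\wls)\le\tfrac27\eta,\qquad\rmse(\theta_\wls,\theta_\gnd)\le\tfrac12\eta.
\]
\end{thm}
\begin{IEEEproof}
Call the two errors $R_1$ and $R_2$, and keep $R$ and $t$ as above. Since $\|Cx_\wls\|\le\|Cx_\gnd\|$, Lemma~\ref{lem:key} and \eqref{eq:two} give $\mu R_1\le\pi t\rho_\C$. The first bound follows as before. Next, $\mu R_2\le\mu(R+R_1)\le2\pi t\rho_\C$, so $(1-t)R_2\le2\pi t$. Thus $R_2\le t(2\pi+R_2)\le(2+1/\sqrt3)\pi t\le\eta/2$.
\end{IEEEproof}

The corresponding bounds in~\cite[Thm.~6]{gmz} are $\frac32\eta$ and $\frac12\eta$. The next lemma relates $\rho_\C$ to the classical margin. None of the theorems depends on it, and its proof is in the Appendix.

\begin{lem}\label{lem:margins}
For both $\mathbb F=\R$ and $\mathbb F=\C$,
\[
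\rho_{\mathbb F}=\min\{\|C_0(x_\gnd\odot a)\|:\ a\in\mathbb F^n,\ a\perp\one,\ \|a\|=1\}.
\]
In particular $\rho_\C\le\rho_\R$. Equality holds if every observed power is a branch flow.
\end{lem}

Write $\eta_\R$ for the noise level with $\rho_\R$ in the denominator. Theorem~\ref{thm:si} yields $\rmse(\theta_\si,\theta_\gnd)\le\eta_\R$, the literal conclusion of~\cite[Thm.~5]{gmz}, whenever $\rho_\R\le3.5\rho_\C$. This includes every instance in which the identification in~\cite[Lem.~4]{gmz} is valid.

\section{Spectral Certification}\label{sec:cert}

For $x\in\C_1^n$, the dual certificate of~\cite{bbs,boumal} is given by
\begin{gather*}
\nu(x)=\Re\bigl(\conj(x)\odot C^*Cx\bigr),\\
S(x)=C^*C-\Diag(\nu(x)),\qquad\delta(x)=-n\lambda_{\min}(S(x)).
\end{gather*}
The entries of $\nu(x)$ sum to $\|Cx\|^2$, so
\begin{equation}
y^*S(x)y=\|Cy\|^2-\|Cx\|^2\qquad\text{for }x,y\in\C_1^n.
\label{eq:dual}
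\end{equation}
Hence $\delta(x)=0$ implies that $x$ is a global minimizer. The converse holds under a condition that again involves only $C$.

\begin{lem}\label{lem:cert}
Let $L=\max_i\|Ce_i\|$. If $L\|Cx_\wls\|<\mu^2$, then $\delta(x_\wls)=0$, and $x_\wls$ is the only minimizer up to a global phase.
\end{lem}
\begin{IEEEproof}
Write $x=x_\wls$. The derivative of $\|Ce^{\jj\theta}\|^2$ in $\theta_i$ at $\theta_\wls$ is $2\Im(\bar x_i(C^*Cx)_i)$, and it vanishes. Thus $\bar x_i(C^*Cx)_i=\nu_i(x)$ for all $i$, that is, $S(x)x=0$. Also
\[
|\nu_i(x)|=|(Ce_i)^*Cx|\le L\|Cx\|<\mu^2.
\]
By \eqref{eq:gap}, $S(x)$ is positive definite on the hyperplane $x_{\min}^\perp$, so it has $n-1$ positive eigenvalues. The remaining eigenvalue is zero, with eigenvector $x$. Hence $\delta(x)=0$, and by \eqref{eq:dual} every minimizer is a multiple of $x$.
\end{IEEEproof}

\begin{thm}[Spectral certification]\label{thm:cert}
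Let $\kappa_\infty=\max_i\|C_0e_i\|/\rho_\C$. In addition to the hypotheses of Theorem~\ref{thm:si}, suppose that
\[
\eta\le\frac{\sqrt2\,\pi}{\sqrt n\,(\kappa_\infty+1)}.
\]
Then the WLS estimate is unique up to a global phase, and $\delta(e^{\jj\theta})=0$ exactly when $\rmse(\theta,\theta_\wls)=0$.
\end{thm}
\begin{IEEEproof}
With $t$ as before, the hypothesis reads $t\sqrt n(\kappa_\infty+1)\le\frac14$. In particular $t\le\frac14$. Since $L\le(\kappa_\infty+t)\rho_\C$, \eqref{eq:two} gives
\[
L\|Cx_\wls\|\le L\|Cx_\gnd\|\le\tfrac14\rho_\C^2<\tfrac9{16}\rho_\C^2\le\mu^2.
\]
Lemma~\ref{lem:cert} gives uniqueness and shows that $\delta$ vanishes at every minimizer. By \eqref{eq:dual} it vanishes nowhere else.
\end{IEEEproof}

This covers the range $\eta\le1/(4\sqrt n(\kappa_\infty+1))$ stated in~\cite[Thm.~9]{gmz}. The wider range is implicit in~\cite[Lem.~8]{gmz}.

\section{A Four-Bus Counterexample}\label{sec:example}

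The proof of~\cite[Lem.~4]{gmz} equates the minimum over real vectors in \eqref{eq:rhoR} with a singular value of a complex matrix, which is a minimum over complex vectors. The difference affects the theorems themselves.

\begin{prop}\label{prop:example}
Theorems~5, 6, and~9 of~\cite{gmz} are each false for the noise level $\eta_\R$, even if $\rho_\C>0$ and $\epsilon_u=0$.
\end{prop}

The rest of this section proves the proposition. Take four buses without shunts. Lines $12$, $24$, and $34$ have admittance $1$, line $13$ has admittance $-\jj$, and line $23$ has admittance $\tau\in(0,\frac14]$. Let $v_\gnd=\one$, so that all true powers vanish. Observe, with unit weights, the injections at buses $1$ and $4$ and the flow on line $23$ at bus $2$. Omitting zero rows,
\[
C_0=\begin{bmatrix}1-\jj&-1&\jj&0\\0&-1&-1&2\\0&\tau&-\tau&0\end{bmatrix}.
\]
The first two rows annihilate both $\one$ and $z=(1,-\jj,\jj,0)^T$.

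All asymptotics below are for $\tau\to0$; note that $K_s$ does not depend on $\tau$. For real $a$,
\[
\|C_0a\|^2\ge(a_1-a_2)^2+(a_1-a_3)^2+(2a_4-a_2-a_3)^2.
\]
The right side is independent of $\tau$ and vanishes only for constant $a$. By Lemma~\ref{lem:margins}, $\rho_\R$ is bounded away from zero. In contrast, $\|C_0z\|=2\tau$ gives $\rho_\C=O(\tau)$. Also $\rho_\C$ is at least $\tau$ times its value for $\tau=1$, which is positive because the three rows are independent. Hence $\rho_\C=\Theta(\tau)$ and $\kappa_\infty=\Theta(1/\tau)$.

\subsection{Failure of the error bounds}

Let the flow reading have error $2\tau$, and let the other readings be exact. Then $\eta_\R=O(\tau)$. The third row of $C$ becomes $(0,-\tau,-\tau,0)$, so $C$ has rank three and $Cz=0$. Thus $x_{\min}$ is a multiple of $z$, and the estimated angles at buses $2$ and $3$ differ by $\pi$. Under any common shift, the absolute errors at these two buses sum to at least $\pi$. Therefore
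\[
\rmse(\theta_\si,\theta_\gnd)\ge\pi/\sqrt8.
\]
For small $\tau$, this contradicts the bound $\eta_\R$ of~\cite[Thm.~5]{gmz}. It also contradicts~\cite[Thm.~6]{gmz}, whose two bounds together imply an error of at most $2\eta_\R$.

\subsection{Failure of certification}

Now let the only error be $\varepsilon=3\tau^2$, in the injection at bus $4$. Then $\eta_\R=O(\tau^2)$, whereas the threshold in~\cite[Thm.~9]{gmz} is $\Theta(\tau)$. Its hypothesis therefore holds for small $\tau$. The second row of $C$ becomes $(0,-1,-1,2-\varepsilon)$, and $\|C\one\|^2=\varepsilon^2$.

We first check that $\one$ is a global minimizer. For $x\in\C_1^4$, write $x_3=x_2e^{\jj\phi}$ and $h=|x_2-x_3|$. If $h>1$, the third row alone gives $\|Cx\|^2\ge\tau^2\ge\varepsilon^2$. Suppose that $h\le1$, so that $\sin^2\phi=h^2(1-h^2/4)\ge\frac34h^2$. Since $|x_2-\jj x_3|^2=2+2\sin\phi$, the first row contributes at least
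\[
\bigl(\sqrt2-\sqrt{2+2\sin\phi}\bigr)^2\ge\tfrac14\sin^2\phi\ge\tfrac3{16}h^2.
\]
Put $q=2-|x_2+x_3|=2-\sqrt{4-h^2}\le h^2/2$. The second row contributes at least $(q-\varepsilon)^2\ge\varepsilon^2-\varepsilon h^2$. Since $\varepsilon\le\frac3{16}$, these contributions sum to at least $\varepsilon^2$.

However, $\nu(\one)=(0,\varepsilon,\varepsilon,\varepsilon^2-2\varepsilon)^T$, so
\[
z^*S(\one)z=4\tau^2-2\varepsilon=-2\tau^2<0.
\]
Thus $\delta(\one)>0$ at a global minimizer, contrary to~\cite[Thm.~9]{gmz}. This proves Proposition~\ref{prop:example}.

\section{Conclusions}

The accuracy of spectral initialization follows from projecting a candidate phase vector onto the computed eigenvector and reading off the angles entry by entry. The same inequality controls the WLS estimate, and the same singular value $\sigma_{n-1}(C)$ controls the certificate.

The guarantees depend on the complex margin $\rho_\C$, which the classical margin $\rho_\R$ cannot replace in general. It would be useful to know which placements of injection measurements keep the two comparable on realistic grids.

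\appendix[Connection with Observability (Lemma~\ref{lem:margins})]

The unitary map $a\mapsto x_\gnd\odot a$ sends $\one^\perp$ onto $x_\gnd^\perp$. Since $C_0x_\gnd=0$, the minimum over complex $a$ is $\sigma_{n-1}(C_0)$.

For real $a$ and $\xi$, the noiseless case of \eqref{eq:residual} gives
\[
\|s(v_\gnd\odot e^{\jj\xi a})-s(v_\gnd)\|_d=\|C_0(x_\gnd\odot(e^{\jj\xi a}-\one))\|.
\]
Dividing by $|\xi|$ and letting $\xi\to0$ yields $\|J_\theta a\|_d=\|C_0(x_\gnd\odot a)\|$. By \eqref{eq:rhoR}, the minimum over real $a$ is $\rho_\R$.

Finally, suppose that only branch flows are observed. Each row of $C_0\Diag(x_\gnd)$ then has at most two nonzero entries, and they sum to zero. Hence, for some weights $w_{ik}\ge0$,
\[
Q(a)\coloneqq\|C_0(x_\gnd\odot a)\|^2=\sum_{i<k}w_{ik}|a_i-a_k|^2.
\]
For complex $a\perp\one$, this gives $Q(a)=Q(\Re a)+Q(\Im a)\ge\rho_\R^2\|a\|^2$. Thus $\rho_\C=\rho_\R$.

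\begin{thebibliography}{10}

\bibitem{gz}
I.~Guzel and R.~Y. Zhang, ``Power system state estimation by phase synchronization and eigenvectors,'' arXiv:2409.12828, 2024.

\bibitem{singer}
A.~Singer, ``Angular synchronization by eigenvectors and semidefinite programming,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, no.~1, pp.~20--36, 2011.

\bibitem{gmz}
I.~Guzel, A.~D. McRae, and R.~Y. Zhang, ``Spectral initialization and certification for power system angle estimation,'' arXiv:2607.06762, 2026.

\bibitem{fkm}
F.~Filbir, F.~Krahmer, and O.~Melnyk, ``On recovery guarantees for angular synchronization,'' arXiv:2005.02032, 2020.

\bibitem{drl}
K.~J. Doherty, D.~M. Rosen, and J.~J. Leonard, ``Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM,'' arXiv:2201.03773, 2022.

\bibitem{boumal}
N.~Boumal, ``Nonconvex phase synchronization,'' \emph{SIAM J. Optim.}, vol.~26, no.~4, pp.~2355--2377, 2016.

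\bibitem{eckart}
C.~Eckart, ``The theory and calculation of screening constants,'' \emph{Phys. Rev.}, vol.~36, pp.~878--892, 1930.

\bibitem{abfm}
B.~Alexeev, A.~S. Bandeira, M.~Fickus, and D.~G. Mixon, ``Phase retrieval with polarization,'' \emph{SIAM J. Imaging Sci.}, vol.~7, no.~1, pp.~35--66, 2014.

\bibitem{bbs}
A.~S. Bandeira, N.~Boumal, and A.~Singer, ``Tightness of the maximum likelihood semidefinite relaxation for angular synchronization,'' \emph{Math. Program.}, vol.~163, pp.~145--167, 2017.

\bibitem{hj}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\end{thebibliography}
\end{document}
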